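\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\DAL}{\ensuremath{\mathsf{DAL}}}
\newcommand{\perm}{\mathsf{P}}
\newcommand{\forb}{\mathsf{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\ac}[1]{\mathsf{#1}}

\title{Deontic Action Logics with Composition and Iteration:\\
A Dichotomy for Semigroups of Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Segerberg's deontic action logic \DAL, actions denote arbitrary sets of outcomes.
Areces, Cassano, Castro and Fervari proposed extending \DAL{} with sequential composition and iteration.
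We study all extensions in which outcomes compose by an associative partial operation and Segerberg's operations on actions are retained.
Consider any class of such structures on which iteration is not a union of boundedly many powers.
We prove that its logic is not recursively axiomatizable, and that its iteration-free fragment is already undecidable.
No closure property of the class is assumed, and neither is cancellation or commutativity.
For classes defined by a recursively enumerable set of first-order sentences we obtain a dichotomy: either iteration is bounded and the logic is recursively enumerable, or the logic is $\Pi^1_1$-complete.
The proofs rest on a Ramsey-type theorem about semigroups containing long products that cannot be shortened.
\end{abstract}

\section{Introduction}

Many norms concern the order in which things are done, or their repetition.
Segerberg's logic \DAL~\cite{Segerberg} cannot express such norms.
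It reads an action as a set of outcomes, combines actions by the Boolean operations, and calls an action permitted, or forbidden, when all its outcomes are.
Sequences of actions have instead been studied in deontic variants of dynamic logic~\cite{Meyer,Meyden,Broersen,PS}.

Areces, Cassano, Castro and Fervari~\cite{ACCF} recast \DAL{} in an algebraic framework whose algebra of actions can be exchanged for another.
They carry out the exchange for Heyting algebras.
As the next step they propose adding composition and iteration, for instance through Kleene algebras or relation algebras.

\begin{example}
Write $\alpha;\beta$ for doing $\alpha$ and then $\beta$, and $\alpha^+$ for doing $\alpha$ one or more times.
Then $\perm(\ac{approve};\ac{pay})\land\forb(\ac{pay};\ac{approve})$ prescribes an order.
The formula $\perm(\ac{renew})\land\lnot\perm(\ac{renew}^+)$ allows a renewal without allowing arbitrarily many.
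\end{example}

Several natural choices of an algebra of actions are known to behave badly.
Kurucz, N\'emeti, Sain and Simon~\cite{KNSS} proved that Boolean algebras with an associative operator have an undecidable equational theory.
Their results extend to many subvarieties, for instance those in which suitable finite groups embed (see~\cite[Section~7.2]{JL}).
There are related theorems for relation algebras~\cite{AGN} and for heap models~\cite{BK}.
Knudstorp~\cite{Knudstorp} proved undecidability for every class of such algebras that contains the powerset algebra of $(2^{\mathbb N},\cup)$.
Galatos, Jipsen, Knudstorp and Ramanayake~\cite{GJKR} carried his method over to residuated Heyting algebras.
As for iteration, the Horn theories of $*$-continuous and of relational Kleene algebras are $\Pi^1_1$-complete~\cite{Kozen,HK}.

These results draw their countermodels from specified structures.
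They leave open whether a more careful choice of the way outcomes compose could give a logic with real iteration and a complete axiom system.
For a modular framework, this is the question that matters.

\medskip\noindent
\textbf{Proposal.}
We treat all choices at once.
A \emph{frame} is a set of outcomes with an associative partial product.
Words, paths, pairs of states and elements of an arbitrary semigroup all give frames.
As in \DAL, actions range over all sets of outcomes, and parallel composition is intersection.
A class of frames is \emph{deep} if there is no $d$ for which it validates $\alpha^+=\alpha\sqcup\alpha^2\sqcup\dots\sqcup\alpha^d$.
On a class that is not deep, iteration is only an abbreviation.

\medskip\noindent
\textbf{Contributions.}
We show that no deep class has a recursively axiomatizable logic, and that every deep class has an undecidable iteration-free logic (Theorem~\ref{thm:main}).
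For classes with a recursively enumerable set of first-order axioms, the logic is $\Pi^1_1$-complete if the class is deep and recursively enumerable otherwise (Theorem~\ref{thm:dichotomy}).
For these classes, then, a complete axiom system exists exactly when iteration is bounded.

The undecidability result also applies to axiom systems with an intuitionistic basis, provided they are sound for some deep class.
In algebraic terms, every class of Boolean algebras with an associative operator that contains the powerset algebras of a deep class has an undecidable equational theory.
The main theorem of~\cite{Knudstorp} is the special case of one frame.
Finally, we determine which finitely based varieties of semigroups have an axiomatizable logic.

The main new ingredient is Theorem~\ref{thm:clock}, which finds the same finite configurations in every deep class, up to left--right symmetry.
The reductions also use three known ideas.
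A grid is grown from a staircase by associativity, as in~\cite{Knudstorp,GJKR}.
Counter tests are checked by inequalities between sums of weights, as for tropical automata~\cite{Krob,ABK}.
Errors in opposite directions are played against each other, as in~\cite{HKK}.

\medskip\noindent
\textbf{Structure of the Paper.}
Section~\ref{sec:logic} defines the logics and states the main theorems.
Section~\ref{sec:clocks} contains the semigroup theory, and Section~\ref{sec:machines} the reductions.
Section~\ref{sec:other} draws consequences for other logics.
Section~\ref{sec:final} discusses the limits of the results.

\section{Deontic Action Logic with Composition and Iteration}\label{sec:logic}

\paragraph{Language.}
Actions and formulas are generated from countably many action symbols $\ac a$ by
\begin{align*}
\alpha,\beta&::=\ac a\mid\alpha\sqcup\beta\mid\alpha\sqcap\beta\mid\bar\alpha\mid\ac0\mid\ac1\mid\alpha;\beta\mid\alpha^+,\\
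\varphi,\psi&::=\alpha=\beta\mid\perm(\alpha)\mid\forb(\alpha)\mid\varphi\land\psi\mid\varphi\lor\psi\mid\varphi\to\psi\mid\lnot\varphi.
\end{align*}
Here $\ac1$ is the universal action.
We usually write $\alpha\beta$ for $\alpha;\beta$, and let it bind more tightly than $\sqcap$ and $\sqcup$.
We write $\alpha\le\beta$ for $\alpha\sqcup\beta=\beta$.
By a \emph{Horn formula} we mean a formula $\bigwedge_i(\alpha_i\le\beta_i)\to\omega=\ac0$ whose actions contain no complement.
A hypothesis $\alpha=\ac0$ counts as $\alpha\le\ac0$.

\paragraph{Semantics.}
It is convenient to represent an undefined product by a zero.

\begin{definition}
A \emph{frame} is a semigroup $S$ with a distinguished zero $o$.
Its set of \emph{outcomes} is $E=S\setminus\{o\}$.
Its \emph{powerset algebra} is the Boolean algebra $2^E$ with the operations
\[
X;Y=\{xy\mid x\in X,\ y\in Y\}\setminus\{o\},\qquad X^+=\bigcup_{k\ge1}X^k.
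\]
A \emph{model} on $S$ consists of disjoint sets $P,F\subseteq E$ and a valuation of the action symbols in $2^E$.
It satisfies $\alpha=\beta$ if the two actions have the same value.
It satisfies $\perm(\alpha)$, respectively $\forb(\alpha)$, if the value of $\alpha$ is included in $P$, respectively $F$.
The connectives are classical.
For a class $\K$ of frames, $\Log(\K)$ is the set of formulas true in all models on members of $\K$.
\end{definition}

Without composition and iteration, this is Segerberg's semantics.
Every semigroup and every small category becomes a frame when a new zero is adjoined.
For monoids and categories, $2^E$ is a Kleene algebra with $X^+=X;X^*$.
For groupoids it is also a relation algebra.
Our lower bounds persist when these further operations are added to the language.

\begin{definition}
A frame has \emph{depth at most $d$} if $X^+=X\cup\dots\cup X^d$ for all $X\subseteq E$.
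A class of frames is \emph{deep} if no finite $d$ bounds the depth of all its members.
\end{definition}

\begin{example}\label{ex:levels}
A free semigroup forms a deep class, and so do the finite cyclic groups and the finite semilattices.
For a less regular example, let $(i,j)\in\mathbb N^2$ be a job that requires clearance at least $i$ and leaves the agent with clearance $j$.
Put $(i,j)(k,l)=(i,l)$ if $k\le j$, and let the product be $o$ otherwise.
This frame is deep, because $(0,n)$ is not a product of fewer than $n$ jobs of the form $(k,k+1)$.
Such a job need not advance the agent: it can also be performed at any higher clearance, and then sends the agent back to $k+1$.
\end{example}

\paragraph{Main Results.}
The next two theorems are proved in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:main}
Let $\K$ be a deep class of frames.
\begin{enumerate}
\item The iteration-free fragment of $\Log(\K)$ is undecidable.
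\item $\Log(\K)$ is $\Pi^0_1$-hard, and hence not recursively enumerable.
\item If $\K$ is closed under ultraproducts, then $\Log(\K)$ is $\Pi^1_1$-hard.
\end{enumerate}
Each statement holds already for Horn formulas, and also for formulas of the form $\forb(\alpha)\to\forb(\beta)$.
\end{theorem}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\K$ be the class of frames satisfying a recursively enumerable set of first-order sentences.
If $\K$ is deep, then $\Log(\K)$ is $\Pi^1_1$-complete.
Otherwise $\Log(\K)$ is recursively enumerable.
\end{theorem}

\section{Clocks in Deep Classes}\label{sec:clocks}

\subsection{Basic Definitions (and an Outline of the Argument)}

We shall count by multiplying on the left, and keep time by multiplying on the right.
Example~\ref{ex:levels} shows that neither can be done exactly.
We settle for errors of known direction.
A multiplication on the left advances the count by at most one.
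A multiplication on the right may skip moments, but does not move in the wrong direction.
A clock is a finite configuration with these properties.

Throughout, $S^1$ is $S$ with a new identity adjoined.
For $T\ge1$ we put
\[
n=T+2,\qquad N=2n,\qquad Q=(2N)^{T+1},\qquad R=Q+3N.
\]
Let elements $y_1,\dots,y_N$, $v_0,\dots,v_T$ and $z_0,\dots,z_{T-1}$ of a frame be given.
The $y_i$ are called \emph{letters}.
A \emph{$j$-word} is an element of $S^1$ that is a product of $j$ letters, where $j\ge0$.
A word is \emph{short} if it is a $j$-word for some $j\le R$.
Put $u_i=y_{i+1}\cdots y_N$ and $w=u_0$.
Write $u\sim u'$ if $uv_t=u'v_t$ for all $t\le T$.
This relation is preserved by multiplication on the left.
A word $u$ is \emph{live} if $gu\sim w$ for some word $g$, of any length.

\begin{definition}
These elements form a \emph{$T$-clock} if the following hold for all short words $u,u'$.
\begin{enumerate}[label=K\arabic*.]
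\item $v_{t+1}z_t=v_t$ for $t<T$, and $wv_t\ne o$ for $t\le T$.
\item If $uv_s=u'v_t$ and $u'$ is live, then $s=t$ and $u\sim u'$.
\item If $u$ is a $j$-word, $k\ge0$, $t_k>\dots>t_0$ and $uv_{t_k}z_{t_{k-1}}\cdots z_{t_0}=wv_{t_0}$, then $j\ge N$.
\item If $uv_sz_t=u'v_r$, $u'$ is live and $r\notin\{s,t+1\}$, then $r=t<s$.
\item If $uv_sz_t=wv_t$ and $s>t$, then $v_sz_t=v_t$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:use}
In a $T$-clock, let $u$ be a $j$-word with $j\le2N$.
\begin{enumerate}[label=(\alph*)]
\item If $uv_s=u_iv_t$, then $s=t$, $u\sim u_i$ and $j\ge N-i$.
\item If $uv_sz_t=u_iv_r$ and $r\notin\{s,t+1\}$, then $r=t<s$, $v_sz_t=v_t$ and $u\sim u_i$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $g=y_1\cdots y_i$.
Then $gu_i=w$, so $u_i$ is live, and $gu$ is short.
For (a), apply K2, multiply by $g$, and apply K3 with $k=0$.
For (b), K4 gives $r=t<s$.
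After multiplying by $g$, K5 gives $v_sz_t=v_t$.
Now (a) applies.
\end{proof}

\subsection{Finding Clocks}

The \emph{opposite} of a frame is obtained by reversing its product.

\begin{theorem}\label{thm:clock}
If $\K$ is deep, then for every $T\ge1$ there is a $T$-clock in a member of $\K$ or in the opposite of one.
\end{theorem}

We first fix some notation.
A \emph{geodesic} is a sequence $x_1,\dots,x_L$ whose product is an outcome and is not a product of fewer than $L$ elements of $X=\{x_1,\dots,x_L\}$.
A deep class contains arbitrarily long geodesics: take a shortest factorization of an element that violates a bound on the depth.
Given a geodesic, let $|x|$ be the least number of factors from $X$ with product $x$.
Put $f(i,j)=x_{i+1}\cdots x_j$ for $i<j$, so that $f(i,j)\ne o$ and $|f(i,j)|=j-i$.

An \emph{origin} is a position $i\ge N$.
It determines the letters $(y_1,\dots,y_N)=(x_{i-N+1},\dots,x_i)$, their product $w$, and the elements $V(j)=f(i,j)$ for $j>i$.
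We shall select a set $J$ of positions beyond the origin, and call them \emph{marks}.

Suppose there is a finite $q$ such that all one-generated subsemigroups of members of $\K$ have at most $q$ elements.
Then we put $p=q!$, so that every $p$-th power is idempotent.
If there is no such $q$, we put $p=1$.

\begin{proposition}\label{prop:marks}
Let $\K$ be deep.
For every $\mu$, some member of $\K$ or its opposite has a geodesic, an origin and a set $J$ of $\mu$ marks, more than $R$ apart, satisfying one of the following.
\begin{enumerate}[label=(\Alph*)]
\item There are no word $g$ and marks $k<l<j<j'$ with $gV(j)f(k,l)=gV(j')f(k,l)=wV(l)$.
\item Every $p$-th power is idempotent, some $h\in S^1$ satisfies $hwV(j)=V(j)$ for all marks $j$, and $k-j>p(\max J-k)$ for all marks $j<k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose first that there is no bound $q$.
For large $L$, choose $x$ such that $x,\dots,x^{L+1}$ are distinct.
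The constant sequence $x,\dots,x$ of length $L$ is a geodesic.
Take the origin $N$ and any $\mu$ marks more than $R$ apart.
The equations in (A) would give $x^l=x^{l+j'-j}$, so (A) holds.

Now suppose that $q$ exists.
Write $x\mid x'$ for $x'\in S^1xS^1$.
On a long geodesic choose $4\mu$ positions more than $R$ apart, the first being at least $2N$, and leave ample room after the last.
Let $i$ range over the first $2\mu$ positions and $j$ over the others.
Call $(i,j)$
\[
\text{\emph{right-strict} if } f(i,j+2N)\nmid f(i-N,j),\qquad
\text{\emph{left-strict} if } f(i-2N,j)\nmid f(i,j+N).
\]
If some $i$ lies in $\mu$ right-strict pairs, take $i$ as the origin and their second components as the marks.
An equation $gV(j)f(k,l)=wV(l)$ with marks $l<j$ would give $f(i,l+2N)\mid V(j)\mid f(i-N,l)$.
So (A) holds.
Symmetrically, if some $j$ lies in $\mu$ left-strict pairs, then (A) holds for the reversed geodesic in the opposite frame.

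Otherwise at most $4\mu(\mu-1)$ of the $4\mu^2$ pairs are strict on some side.
For a remaining pair,
\[
f(i-2N,j)\mid f(i,j+N)\mid f(i,j+2N)\mid f(i-N,j).
\]
With origin $i-N$, this says that $V(j)=xwV(j)x'$ for some $x,x'\in S^1$.
Hence $V(j)=(xw)^pV(j)(x')^p$, and idempotence gives $(xw)^pV(j)=V(j)$.
Put $h=(xw)^{p-1}x$.
Multiplying on the right, we get $hwV(j')=V(j')$ for all $j'\ge j$.
Finally, choose $\mu$ marks beyond $j$, from right to left, with the required gaps.
The room needed depends only on $\mu$, $R$ and $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
Apply Proposition~\ref{prop:marks} with a large $\mu$.
Consider the equations
\begin{equation}\label{eq:types}
uV(j)=u'V(j'),\qquad uV(j)f(k,l)^e=u'V(j'),
\end{equation}
where $j,j',k,l$ are marks with $k<l$, $e\in\{1,p\}$, and $u,u'$ are given by sequences of at most $R$ letters.
Colour each set of four marks by the list of such equations that hold among its members, naming the marks by their ranks in the set.
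The number of colours is bounded in terms of $T$.
By Ramsey's theorem we may pass to a large homogeneous set, from which we discard the last three marks.
The truth of an equation in \eqref{eq:types} then depends only on the relative order of its marks, including the equalities between them.
We call this \emph{uniformity}.
Conditions (A) and (B) pass to subsets.

Keep $3(T+1)+4p$ marks.
Call the third, the sixth, \dots, the $3(T+1)$-th of them the \emph{main} marks.
We give two candidate clocks.
In both, the main marks are listed as $m_0,\dots,m_T$, and $v_t=V(m_t)$.
\begin{itemize}
\item In the \emph{forward} candidate, $m_0>\dots>m_T$ and $z_t=f(m_{t+1},m_t)$.
\item In the \emph{backward} candidate, $m_0<\dots<m_T$ and $z_t=f(m_t^-,m_t)^p$, where $m_t^-$ is the mark preceding $m_t$.
\end{itemize}

\smallskip\noindent\emph{Both candidates.}
Let $u'$ be live, say $gu'\sim w$.
Multiplying on the right gives $gu'V(j)=wV(j)$ for every mark $j$ from the least main mark on.
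The elements $wV(j)$ have different lengths, so these elements $u'V(j)$ are distinct.

Suppose $u'v_r$ equals $uv_s$ or $uv_sz_t$, with $u,u'$ short.
Then $m_r$ occurs among the marks of the latter expression.
Otherwise we could replace $m_r$ by the next mark, which does not occur there either, without changing the relative order.
By uniformity, two of the distinct elements $u'V(j)$ would be equal.
Together with uniformity, this proves K2.
It also shows that K4 can fail only through an equation
\begin{equation}\label{eq:fail}
uv_sz_t=u'v_t,\qquad s<t,\qquad gu'\sim w,
\end{equation}
with $u,u'$ short and $g$ a word.

\smallskip\noindent\emph{The forward candidate.}
K1 is clear.
In K3, the elements $v_{t_k},z_{t_{k-1}},\dots,z_{t_0}$ come from disjoint parts of the segment that defines $v_{t_0}$.
So the left side has length at most $j+|v_{t_0}|$, while the right side has length $N+|v_{t_0}|$.
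For K5, if $s>t+1$ then $|uv_sz_t|\le R+|v_t|-(m_{t+1}-m_s)<|wv_t|$.
Hence $s=t+1$, and K1 applies.

We are done unless \eqref{eq:fail} occurs.
In that case uniformity gives
\begin{equation}\label{eq:back}
uV(j)f(k,l)=u'V(l)\quad\text{for all marks }k<l<j.
\end{equation}
Taking $l=m_t$ and multiplying by $g$ contradicts (A).
So (B) holds.

Fix $l=m_t$ and marks $k<k'<l$.
By \eqref{eq:back},
\[
uV(l)f(k,l)=uV(l)f(k,k')f(k',l)=u'V(k')f(k',l)=u'V(l).
\]
Put $\gamma=hgu$ and $\theta=f(k,l)$.
For all marks $j\ge l$ we now have $\gamma V(j)\theta=V(l)$, and therefore $\gamma^pV(j)\theta^p=V(l)$.
As $\gamma^p$ is idempotent, $\gamma^pV(l)=V(l)$, and so $\gamma^pV(j)=V(j)$ for $j\ge l$.
Thus $V(j)\theta^p=V(l)$.
By uniformity,
\begin{equation}\label{eq:reset}
V(j)f(k,l)^p=V(l)\quad\text{for all marks }k<l<j.
\end{equation}

\smallskip\noindent\emph{The backward candidate.}
By \eqref{eq:reset}, this candidate has $v_sz_t=v_t$ whenever $s>t$.
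This gives K1 and K5.
It also reduces the equation in K3 to $uv_{t_0}=wv_{t_0}$, where comparing lengths gives $j\ge N$.

Suppose that \eqref{eq:fail} occurs for this candidate, with new $u,u',g$, and again put $\gamma=hgu$.
By uniformity, $uV(j)f(k,l)^p=u'V(l)$ for all marks $j<k<l$.
List the marks from $m_T$ on as $j_0<k_1<j_1<\dots<k_{2p}<j_{2p}$, and put $\theta_i=f(k_i,j_i)^p$.
Then $\gamma V(j_{i-1})\theta_i=V(j_i)$ for $1\le i\le2p$.
Consequently
\[
\gamma^pV(j_0)\theta_1\cdots\theta_p=V(j_p),\qquad
\gamma^pV(j_p)\theta_{p+1}\cdots\theta_{2p}=V(j_{2p}).
\]
The first equation shows that $\gamma^pV(j_p)=V(j_p)$, so $\gamma^p$ can be deleted from the second.
Comparing lengths and using (B), we obtain
\[
j_{2p}-j_p\le p\sum_{i=p+1}^{2p}(j_i-k_i)\le p(j_{2p}-k_{p+1})<k_{p+1}-j_p.
\]
This is impossible, since $k_{p+1}<j_{2p}$.
So the backward candidate is a clock.
\end{proof}

\section{Counter Machines via Algebra}\label{sec:machines}

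\subsection{Runs}

A \emph{machine} $\M$ has a finite set of instructions, with an initial instruction $\iota$ and at most one accepting instruction.
There is an irreflexive successor relation $a\rightarrow b$ on instructions.
Each instruction $a$ has an update $\delta(a)\in\{-1,0,1\}^2$ and carries at most one \emph{test}.
The tests on $c\in\mathbb Z^2$ are $c_q\le0$ and $c_q\ge1$, for $q=1,2$.
We write a test as $\tau(c)+e_\tau\le0$, where either $\tau(c)=c_q$ and $e_\tau=0$, or $\tau(c)=-c_q$ and $e_\tau=1$.
Put $\kappa_\tau(a)=1+\tau(\delta(a))\in\{0,1,2\}$.

A \emph{path} is a finite or infinite sequence $\iota=a_0\rightarrow a_1\rightarrow\cdots$.
Its counter values are $c(t)=\sum_{s<t}\delta(a_s)$.
It is a \emph{run} if every $c(t)$ passes the test, if any, carried by $a_t$.
The machine \emph{accepts} if some run ends in the accepting instruction.
It \emph{rejects} if it does not accept and has only finitely many runs.
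An infinite run is \emph{recurrent} if $\iota$ occurs in it infinitely often.

Ordinary two-counter machines take this form after idle instructions are inserted.
We use the following standard facts.
\begin{itemize}
\item Acceptance is $\Sigma^0_1$-complete, and no decidable set contains all rejecting machines and no accepting one. Both follow from the simulation of Turing machines in~\cite{Minsky}.
\item The existence of a recurrent run is $\Sigma^1_1$-hard~\cite{AH}. Here we may assume that there is no accepting instruction.
\end{itemize}

\begin{definition}
A \emph{sequential algebra} is a bounded distributive lattice with an associative product that distributes over finite joins, including the empty join, in both arguments.
It is \emph{complete} if all joins exist and both meet and product distribute over them.
In that case we put $x^+=\bigsqcup_{k\ge1}x^k$.
\end{definition}

Powerset algebras are complete sequential algebras.
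We do not distinguish between an action and its value.
In a list of hypotheses, $\alpha-\beta$ stands for a new action symbol, and the hypothesis $\alpha\le\beta\sqcup(\alpha-\beta)$ is tacitly added.
In the models we construct, this symbol denotes the set difference, and $o$ is omitted from the value of every symbol.

Given $\M$, take action symbols $\ac r,\ac y,\ac z_a,\ac g_a,\ac s_a,\ac d_\tau$ for all instructions $a$ and tests $\tau$.
Put
\[
\lambda_a\alpha=\ac y\alpha\sqcap\ac g_a,\qquad\rho_a\alpha=\alpha\ac z_a\sqcap\ac g_a.
\]
Here and later, a hypothesis mentioning both $a$ and $b$ is included for every pair $a\rightarrow b$.
\begin{enumerate}[label=G\arabic*.]
\item $(\ac y\ac g_b-\ac g_b)\ac z_a\sqcap\ac g_a=\ac0$.
\item $\ac y(\ac g_b\ac z_a-\ac g_a)\sqcap\ac g_a=\ac0$.
\item $\ac r\le\lambda_\iota\ac s_\iota$; \ $\ac s_a\le\ac g_a$; \ and $\ac s_a\le\bigsqcup_{a\rightarrow a'}\rho_a\lambda_{a'}\ac s_{a'}$ unless $a$ is accepting.
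\item $\ac r\sqcap\ac d_\tau=\ac0$; \ $\lambda_a^{e_\tau}\ac s_a\le\ac d_\tau$ if $a$ carries $\tau$; \ and $\rho_a\lambda_b^j(\ac d_\tau\sqcap\ac g_b)\le\ac d_\tau$ for $0\le j\le\kappa_\tau(a)$.
\end{enumerate}
Intuitively, the $\ac g_a$ form a grid with corner $\ac r$, and the $\ac s_a$ form a staircase in it that spells out a path.
If the path violates $\tau$, then $\ac d_\tau$ spreads to the corner.
For a path $\pi=a_0\dots a_t$, put
\[
\langle\pi\rangle=\lambda_{a_0}\rho_{a_0}\lambda_{a_1}\cdots\rho_{a_{t-1}}\lambda_{a_t}\ac s_{a_t}.
\]

\begin{proposition}\label{prop:runs}
Suppose G1--G4 hold in a sequential algebra, and let $\pi=a_0\dots a_t$ be a path.
\begin{enumerate}[label=(\alph*)]
\item $\langle\pi\rangle\le\rho_{a_0}\cdots\rho_{a_{t-1}}\ac g_{a_t}$.
\item If $c(t)$ fails the test carried by $a_t$, then $\ac r\sqcap\langle\pi\rangle=\ac0$.
\item If $\M$ does not accept, then for every $k$ we have $\ac r\le\bigsqcup\{\langle a_0\dots a_k\rangle\mid a_0\dots a_k\text{ is a run}\}$.
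\end{enumerate}
In particular, if $\M$ rejects, then $\ac r=\ac0$.
\end{proposition}
\begin{proof}
Let $a\rightarrow b$ and $x\le\ac g_b$.
By distributivity, G1 gives $\rho_a\lambda_bx=\ac yx\ac z_a\sqcap\ac g_a$, and G2 gives $\lambda_a\rho_ax=\ac yx\ac z_a\sqcap\ac g_a$.
So the operators $\lambda$ can be moved across the operators $\rho$:
\begin{equation}\label{eq:move}
\langle\pi\rangle=\lambda_{a_0}^{j_0}\rho_{a_0}\lambda_{a_1}^{j_1}\cdots\rho_{a_{t-1}}\lambda_{a_t}^{j_t}\ac s_{a_t}
\quad\text{whenever } j_0+\dots+j_t=t+1.
\end{equation}
Taking $j_t=t+1$ proves (a).

If $c(t)$ fails $\tau$, then $e_\tau+\sum_{s<t}\kappa_\tau(a_s)=t+\tau(c(t))+e_\tau\ge t+1$.
In \eqref{eq:move} we may therefore put $e_\tau$ operators $\lambda$ next to $\ac s_{a_t}$, and distribute the others so that at most $\kappa_\tau(a_s)$ of them stand immediately to the right of each $\rho_{a_s}$.
Applying G4 from the inside out gives $\langle\pi\rangle\le\ac d_\tau$, which proves (b).

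Part (c) follows by induction on $k$.
Use G3 to extend each run by one instruction, meet with $\ac r$, and use (b) to discard the paths that are not runs.
\end{proof}

Conversely, take a $T$-clock and an accepting run $a_0\dots a_\ell$ with $\ell\le T$.
Let $\ac y$ be the set of letters, and define the \emph{rows} $\bar u_i=u_{n+i}$ for $0\le i\le n$.
By Proposition~\ref{prop:use}(a),
\begin{equation}\label{eq:rows}
\bar u_i=y\bar u_{i+1}\text{ for some }y\in\ac y,\qquad\text{and}\qquad
y\bar u_i\sim\bar u_{i'}\text{ with }y\in\ac y\text{ implies }i'\ge i-1.
\end{equation}
Put $[i,t]=\bar u_iv_t$.
These are distinct outcomes, by K1 and Proposition~\ref{prop:use}(a).
With $t$ ranging over the times of the run, define
\begin{gather*}
\ac r=\{[0,0]\},\qquad
\ac g_a=\{[i,t]\mid a_t=a\},\qquad
\ac s_a=\{[t+1,t]\mid a_t=a\},\\
\ac z_a=\{z_t\mid a_t=a,\ t\text{ is not the last time}\},\qquad
\ac d_\tau=\{[i,t]\mid i>t+\tau(c(t))\}.
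\end{gather*}
We shall often meet an equation $uv_sz_t=u'v_r$ in which $a_r=a_t=a$ and $a_s=b$, with $a\rightarrow b$.
Since $\rightarrow$ is irreflexive, the condition $r\notin\{s,t+1\}$ of K4 and Proposition~\ref{prop:use}(b) then holds automatically.

\begin{proposition}\label{prop:grid}
This valuation satisfies G1--G4.
\end{proposition}
\begin{proof}
Let $y\in\ac y$, $[i,s]\in\ac g_b$ and $z_t\in\ac z_a$, and suppose $y[i,s]z_t=[i',r]\in\ac g_a$.
By Proposition~\ref{prop:use}(b), $y[i,s]=[i',s]\in\ac g_b$ and $[i,s]z_t=[i,t]\in\ac g_a$.
This proves G1 and G2.
G3 follows from K1 and the first half of \eqref{eq:rows}.

By Proposition~\ref{prop:use} and \eqref{eq:rows}, an operator $\lambda$ sends $[i,s]$ only to points $[i',s]$ with $i'\ge i-1$.
Likewise, $\rho_a$ sends $[i,s]\in\ac g_b$ only to points $[i,t]$ with $t<s$ and $a_t=a$.
Put $D(t)=t+\tau(c(t))$.
Then $D(0)=0$, so $[0,0]\notin\ac d_\tau$.
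If $a_t$ carries $\tau$, then $D(t)<t+1-e_\tau$, which gives the second part of G4.
Finally, $D(t+1)-D(t)=\kappa_\tau(a_t)\ge0$.
Hence $i>D(s)$ and $t<s$ imply $i-\kappa_\tau(a_t)>D(t)$, which gives the third part.
\end{proof}

\subsection{Termination}

An infinite run is compatible with G1--G4.
We now use iteration to exclude it.
An element of $\ac y^+$ has some finite factorization, and we make that factorization race against the clock.
We have no control over which factorization this is, which is why liveness was defined with words $g$ of any length.

Take new symbols $\ac u,\ac n,\ac t,\ac v_a,\ac e_a$, and let $\ac f$ be $\ac y\ac u-(\ac u\sqcup\ac n)$.
\begin{enumerate}[label=T\arabic*.]
\item $\ac r\le\ac v_\iota$; \ $(\ac g_b-\ac v_b)\ac z_a\sqcap\ac v_a=\ac0$.
\item $\ac y\le\ac u\sqcup\ac n$; \ $\ac y\ac n\le\ac n$; \ $\ac t\le\ac y^+$; \ $\ac t\sqcap(\ac u\sqcup\ac n)=\ac0$.
\item $(\ac y\sqcap\ac u)\ac v_a\le\ac e_a$; \ $\ac y\ac e_b\ac z_a\sqcap\ac u\ac v_a\le\ac e_a$; \ $\ac y\ac e_b\ac z_a\sqcap\ac f\ac v_a=\ac0$.
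\end{enumerate}

\begin{proposition}\label{prop:term}
If $\M$ does not accept, then G1--G4 and T1--T3 imply $\ac t\ac r=\ac0$ in every complete sequential algebra.
\end{proposition}
\begin{proof}
Put $A_{a,0}=\ac v_a$ and $A_{a,k+1}=\ac v_a\sqcap\bigsqcup_{a\rightarrow b}A_{b,k}\ac z_a$.
By T1, $\ac v_a\sqcap\rho_ax\le(\ac v_b\sqcap x)\ac z_a$ whenever $a\rightarrow b$ and $x\le\ac g_b$.
By induction, $\ac v_{a_0}\sqcap\rho_{a_0}\cdots\rho_{a_{k-1}}\ac g_{a_k}\le A_{a_0,k}$ for every sequence $a_0\rightarrow\dots\rightarrow a_k$.
Proposition~\ref{prop:runs}(a,c) now gives $\ac r\le A_{\iota,k}$ for all $k$.

Put $U_0=\ac y\sqcap\ac u$ and $U_{k+1}=\ac yU_k\sqcap\ac u$.
We claim that $U_kA_{a,k}\le\ac e_a$.
For $k=0$ this is in T3.
If it holds for $k$, then
\[
\ac yU_kA_{a,k+1}\le\bigsqcup_{a\rightarrow b}\ac y\ac e_b\ac z_a.
\]
Since $U_{k+1}A_{a,k+1}\le\ac u\ac v_a$, the second part of T3 proves the claim for $k+1$.
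The same inequality and the third part of T3 give $(\ac yU_k\sqcap\ac f)A_{a,k+1}=\ac0$.
Hence $(\ac yU_k\sqcap\ac f)\ac r=\ac0$.

Put $W_0=\ac0$ and $W_{k+1}=\ac yW_k\sqcup(\ac yU_k\sqcap\ac f)$.
Then $W_k\ac r=\ac0$ for all $k$.
By induction, using T2 and $\ac y\ac u\le\ac u\sqcup\ac n\sqcup\ac f$, we get $\ac y^{k+1}\le U_k\sqcup\ac n\sqcup W_k$.
Therefore $\ac t\sqcap\ac y^{k+1}\le W_k$.
As $\ac t=\bigsqcup_k(\ac t\sqcap\ac y^{k+1})$, it follows that $\ac t\ac r=\ac0$.
\end{proof}

\begin{proposition}\label{prop:termmodel}
The valuation of Proposition~\ref{prop:grid} extends to one that satisfies T1--T3 and $\ac t\ac r\ne\ac0$.
\end{proposition}
\begin{proof}
Write $\bar v_t=u_nv_t$, so that $\bar v_t=[0,t]$.
Let $\mathcal R_t$ be the set of products $u\bar v_{t_k}z_{t_{k-1}}\cdots z_{t_0}$ with $T\ge t_k>\dots>t_0=t$ and $u$ a $(k+1)$-word.
There are at most $Q$ pairs $(t,x)$ with $x\in\mathcal R_t$.

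Call a word $u$ \emph{viable} if $uu_n$ is live, and \emph{reached} if $u\bar v_t\in\mathcal R_t$ for some $t$.
Call $u$ and $u'$ \emph{equivalent} if $uu_n\sim u'u_n$.
Both properties respect equivalence.
A nonempty sequence of letters is \emph{good} if the product of each of its nonempty suffixes is viable and reached.
Let $\ac u$ consist of the products of good sequences, and $\ac n$ of the nonempty products of letters that are not viable.
Put
\[
\ac t=\{y_1\cdots y_n\},\qquad
\ac v_a=\{\bar v_t\mid a_t=a\},\qquad
\ac e_a=\{u\bar v_t\mid u\in\ac u,\ a_t=a,\ u\bar v_t\in\mathcal R_t\}.
\]
Then $\ac t\ac r=\{wv_0\}$ is not empty.

We claim that every element of $\ac u$ is equivalent to a product of at most $Q$ letters.
Take a good sequence with more than $Q$ letters.
Among its $Q+1$ shortest nonempty suffixes, two have products $u,u'$ with $u\bar v_t=u'\bar v_t$ for some $t$.
By K2 they are equivalent.
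Replacing the longer suffix by the shorter gives a shorter good sequence with an equivalent product.
This proves the claim.

T1 holds because $\rho_a$ preserves rows.
For T2, every letter is reached, and $u$ is viable whenever $yu$ is.
The word $y_1\cdots y_n$ is viable, so it is not in $\ac n$.
If it were reached, we would have $wv_{t_0}=uu_nv_{t_k}z_{t_{k-1}}\cdots z_{t_0}$, where $uu_n$ is a product of at most $T+1+n<N$ letters.
This contradicts K3, so the word is not in $\ac u$ either.

The first part of T3 is immediate.
For the other two, suppose
\[
y(u\bar v_s)z_t=u'\bar v_r,
\]
where $y$ is a letter, $u\in\ac u$, $u\bar v_s\in\mathcal R_s$, $a_s=b$, $a_t=a_r=a$ and $u'\in\ac u\cup\ac f$.
The word $u'$ is viable.
By the claim, $yu$ and $u'$ are equivalent to products of at most $Q+1$ letters.
Since $Q+1+n\le R$, K4 applies and gives $r=t<s$.
Thus $u'\bar v_t\in\mathcal R_t$.
If $u'\in\ac u$, this element lies in $\ac e_a$.
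If $u'\in\ac f$, then $u'$ is a viable and reached element of $\ac y\ac u$.
It therefore lies in $\ac u$, contrary to the definition of $\ac f$.
\end{proof}

\subsection{Recurrence}

For $\Pi^1_1$-hardness we start a new race at every visit to $\iota$.
Assume that $\M$ has no accepting instruction.
In place of T1--T3 we use the following hypotheses, in new symbols $\ac x,\ac h,\ac k,\ac v_a,\ac e_a$.
\begin{enumerate}[label=R\arabic*.]
\item $\ac x\ac y\le\ac y$; \ $\ac s_\iota\le\ac x^+\bigl(\ac v_\iota\sqcap\bigsqcup_{\iota\rightarrow b}\ac y\ac s_b\ac z_\iota\bigr)$.
\item $\rho_a(\ac h\sqcap\ac g_b)\le\ac h$; \ $\lambda_a\ac k\le\ac k\sqcup\ac h$; \ and, for $a\ne\iota$, both $\ac s_a\le\ac k$ and $\ac s_a\sqcap\ac h=\ac0$.
\item $\bigl(\ac y(\ac k\sqcap\ac g_b)-\ac v_b\bigr)\ac z_a\sqcap\ac v_a=\ac0$.
\item $\ac x\ac v_a\le\ac e_a$; \ $\ac x\ac e_b\ac z_a\sqcap\ac x^+\ac v_a\le\ac e_a$; \ $\ac e_\iota\sqcap\ac s_\iota=\ac0$.
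\end{enumerate}

\begin{proposition}\label{prop:rec}
If G1--G4, R1--R4 and $\ac r\ne\ac0$ hold in a model on a frame, then $\M$ has a recurrent run.
\end{proposition}
\begin{proof}
By G3, an element $r$ of $\ac r$ lies in $\ac g_\iota$ and has the form $ym_0$, with $y\in\ac y$ and $m_0\in\ac s_\iota$.
Using G3, or R1 at the instruction $\iota$, choose an infinite path $a_0a_1\dots$ and factorizations
\[
m_t=\eta_tm_{t+1}\zeta_t,\qquad m_t\in\ac s_{a_t},\quad\eta_t\in\ac y,\quad\zeta_t\in\ac z_{a_t}.
\]
When $a_t=\iota$, we have in addition $\eta_t=\xi_t\eta_t'$, with $\xi_t\in\ac x^+$, $\eta'_t\in\ac y$ and $\eta'_tm_{t+1}\zeta_t\in\ac v_\iota$.
All products formed below are factors of $r$, so they are outcomes.

For $i\le s$ put $m_{i,s}=\eta_i\cdots\eta_{s-1}m_s$.
Then $m_{i,s}=m_{i,s+1}\zeta_s$ and $m_{i,s+1}=\eta_im_{i+1,s+1}$.
By G1 and induction on $s-i$, we have $m_{i,s}\in\ac g_{a_s}$.
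In particular $r\in\langle a_0\dots a_t\rangle$ for every $t$.
By Proposition~\ref{prop:runs}(b), the path is a run.

Suppose there is a last $t$ with $a_t=\iota$.
For $t<i\le s$ we have $m_{i,s}\notin\ac h$, since otherwise R2 would put $m_i$ in $\ac h$.
By R2 and downward induction on $i$, these $m_{i,s}$ lie in $\ac k$.
Put $q_t=\eta'_tm_{t+1}\zeta_t$, and $q_s=\eta'_tm_{t+1,s}$ for $s>t$.
Then $q_t\in\ac v_\iota$ and $q_s=q_{s+1}\zeta_s$.
By R3 and induction, $q_s\in\ac v_{a_s}$ for all $s\ge t$.

Write $\xi_t=x_0\cdots x_k$ with all $x_j\in\ac x$.
By R4 and downward induction on $j$, we get $x_j\cdots x_kq_{t+j}\in\ac e_{a_{t+j}}$.
For $j=0$ this says that $m_t\in\ac e_\iota$, contrary to the last part of R4.
\end{proof}

\begin{proposition}\label{prop:recmodel}
Let $\K$ be closed under ultraproducts and contain frames with $T$-clocks for infinitely many $T$.
If $\M$ has a recurrent run, then G1--G4, R1--R4 and $\ac r\ne\ac0$ hold in a model on a member of $\K$.
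\end{proposition}
\begin{proof}
Choose one such frame for each of infinitely many $T$, and take a nonprincipal ultraproduct.
Now $T$ and $N$ are infinite nonstandard integers.
Letters, $j$-words and $\sim$ are understood coordinatewise.
By \L o\'s's theorem, K1 and Proposition~\ref{prop:use} remain true.
The operation $^+$ still refers to finite products.

Put $H=\lfloor\sqrt N\rfloor$.
Let $\ac x$ be the set of letters, and $\ac y$ the set of $j$-words for which $j-H$ is a standard integer.
For standard $i\ge0$ define the rows $\bar u_i=u_{iH}$.
Since $H$ is infinite, Proposition~\ref{prop:use}(a) yields \eqref{eq:rows}.
Define $[i,t]$, $\ac r$, $\ac g_a$, $\ac s_a$, $\ac z_a$ and $\ac d_\tau$ as before, using the recurrent run and standard $i,t$.
The proof of Proposition~\ref{prop:grid} used only K1, Proposition~\ref{prop:use} and \eqref{eq:rows}, so G1--G4 hold.

For $i\ge-1$ let $\nu(i)$ be the least time $t\ge i$ with $a_t=\iota$.
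For $i\ge0$ put $\tilde u_i=u_{iH+\nu(i)+1}$.
Define
\[
\ac h=\{[i,s]\mid i\ge1,\ a_{i-1}=\iota\},\qquad
\ac k=\{[i,s]\mid s<\nu(i-1)\},\qquad
\ac v_a=\{\tilde u_iv_s\mid a_s=a,\ s<\nu(i)\}.
\]
Call a pair $(u,s)$ \emph{safe} if two conditions hold.
First, $u$ is a $j$-word with $j\le N+k$ for some standard $k$.
Second, there are no time $t\le s$ with $a_t=\iota$ and no product $g$ of at most $s-t$ letters such that $gu\sim\bar u_{t+1}$.
Let $\ac e_a$ consist of the elements $uv_s$ with $a_s=a$ and $(u,s)$ safe.

\begin{enumerate}[label=R\arabic*.]
\item Clearly $\ac x\ac y\le\ac y$.
The point $[t+1,t]$ is a finite nonempty product of letters times $\tilde u_{t+1}v_t$.
The latter element lies in $\ac v_{a_t}$, because $t<\nu(t+1)$.
It equals $y[t+2,t+1]z_t$ for some $y\in\ac y$.

\item The operator $\rho_a$ preserves rows.
If $\lambda_a$ sends $[i,s]$ to $[i',s]\notin\ac h$, then $\nu(i'-1)=\nu(i')\ge\nu(i-1)$.
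If $a_t\ne\iota$, then $t<\nu(t)$ and $[t+1,t]\notin\ac h$.

\item Let $y\in\ac y$, $[i,s]\in\ac k\cap\ac g_b$ and $y[i,s]z_t=\tilde u_{i'}v_r$, with $a_t=a_r=a$.
Proposition~\ref{prop:use} gives $y\bar u_i\sim\tilde u_{i'}$ and, by counting letters, $i'\ge i-1$.
So $y[i,s]=\tilde u_{i'}v_s$ with $s<\nu(i-1)\le\nu(i')$.
This element lies in $\ac v_b$.

\item Let $x$ be a letter and $s<\nu(i)$.
Suppose that $t$ and $g$ show $(x\tilde u_i,s)$ to be unsafe.
Then $gx\tilde u_i$ is a product of fewer than $N-iH$ letters, so Proposition~\ref{prop:use}(a) gives $t+1>i$.
But then $\nu(i)\le t\le s$, a contradiction.
This proves the first part.

For the second part, let $xuv_sz_t=u'v_r$, with $(u,s)$ safe, $a_s=b$ and $a_t=a_r=a$.
Here $u'$ is a finite product of letters times some $\tilde u_i$.
Suppose that $t'$ and $g$ show $(u',r)$ to be unsafe.
Then $gxuv_sz_t=\bar u_{t'+1}v_r$.
Proposition~\ref{prop:use}(b) gives $r<s$ and $gxu\sim\bar u_{t'+1}$.
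As $gx$ has at most $s-t'$ letters, this contradicts the safety of $(u,s)$.

The third part follows from Proposition~\ref{prop:use}(a), taking $g$ empty in the definition of safety.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proofs of the Main Theorems}\label{sec:proofs}

A standard relativization turns Horn formulas into single inequalities.
Given a Horn formula $\varphi$ of the form $\bigwedge_i(\alpha_i\le\beta_i)\to\omega=\ac0$, put
\[
\gamma=\bigsqcup_i(\alpha_i\sqcap\bar\beta_i),\qquad
\gamma^\sharp=\gamma\sqcup\ac1\gamma\sqcup\gamma\ac1\sqcup\ac1\gamma\ac1.
\]

\begin{proposition}\label{prop:equation}
If $\varphi$ fails on a frame, so does $\omega\le\gamma^\sharp$.
If $\varphi$ is valid on all frames, so is $\omega\le\gamma^\sharp$.
If $\varphi$ is iteration-free and valid in all Boolean sequential algebras, so is $\omega\le\gamma^\sharp$.
Finally, a frame validates $\omega\le\gamma^\sharp$ iff it validates $\forb(\gamma^\sharp)\to\forb(\omega)$.
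\end{proposition}
\begin{proof}
When the hypotheses of $\varphi$ hold, $\gamma^\sharp=\ac0$.
This gives the first statement.

For the next two, note that $\ac1\gamma^\sharp\sqcup\gamma^\sharp\ac1\le\gamma^\sharp$.
So the Boolean ideal generated by $\gamma^\sharp$ determines a congruence for the product as well.
The hypotheses of $\varphi$ hold in the quotient, and $\omega=\ac0$ there means $\omega\le\gamma^\sharp$.
For a frame, the quotient is the powerset algebra of the frame obtained by identifying all elements of $\gamma^\sharp$ with $o$.
The quotient map then also preserves iteration.

For the nontrivial direction of the last statement, take $P=\emptyset$ and $F=\gamma^\sharp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:clock}, either $\K$ or the class of its opposites has $T$-clocks for infinitely many $T$.
Reversing all compositions translates the logic of one class into that of the other.
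So we may assume that $\K$ has these clocks.
\begin{enumerate}
\item Consider the iteration-free Horn formula with hypotheses G1--G4 and conclusion $\ac r=\ac0$.
If $\M$ rejects, it is valid in all sequential algebras (Proposition~\ref{prop:runs}).
If $\M$ accepts, it fails on $\K$ (Proposition~\ref{prop:grid}).
A decision procedure would separate the rejecting from the accepting machines.

\item Consider the Horn formula with hypotheses G1--G4 and T1--T3 and conclusion $\ac t\ac r=\ac0$.
If $\M$ does not accept, it is valid in all complete sequential algebras (Proposition~\ref{prop:term}).
Otherwise it fails on $\K$ (Proposition~\ref{prop:termmodel}).

\item Consider the Horn formula with hypotheses G1--G4 and R1--R4 and conclusion $\ac r=\ac0$.
If $\M$ has no recurrent run, it is valid on all frames (Proposition~\ref{prop:rec}).
Otherwise it fails on $\K$ (Proposition~\ref{prop:recmodel}).
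\end{enumerate}
By Proposition~\ref{prop:equation}, each of these formulas can be replaced in the reduction by $\forb(\gamma^\sharp)\to\forb(\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
If the depth is at most $d$, replace every $\alpha^+$ by $\alpha\sqcup\dots\sqcup\alpha^d$.
An iteration-free formula translates into a first-order sentence, with unary predicates for the action symbols and for $P$ and $F$.
The formula is valid on $\K$ iff its translation follows from the axioms of $\K$ and the disjointness of $P$ and $F$.
So $\Log(\K)$ is recursively enumerable.

If $\K$ is deep, Theorem~\ref{thm:main}(3) gives hardness.
For the upper bound, expand a countermodel to a formula by predicates for all its subactions, and take a countable elementary substructure.
Its frame belongs to $\K$.
The predicate for $\alpha^+$ is still the union of the powers of $\alpha$, because each power is first-order definable.
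So the substructure is a countermodel too.
The existence of a countable countermodel on a member of $\K$ is a $\Sigma^1_1$ condition.
\end{proof}

\section{Consequences for Other Deontic Action Logics}\label{sec:other}

\subsection{Abstract and Intuitionistic Algebras of Actions}

The framework of~\cite{ACCF} admits algebras of actions that are neither powerset algebras nor Boolean.
The first two lower bounds survive this generalization, as long as the powerset algebras of some deep class remain available.

\begin{theorem}\label{thm:abstract}
Let $\K$ be a deep class, and let $\Lambda$ be a set of Horn formulas valid on $\K$.
\begin{enumerate}
\item If $\Lambda$ contains all iteration-free Horn formulas valid in every sequential algebra, then $\Lambda$ is undecidable.
\item If $\Lambda$ contains all Horn formulas valid in every complete sequential algebra, then $\Lambda$ is $\Pi^0_1$-hard.
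\end{enumerate}
Moreover, every class of Boolean sequential algebras that contains the powerset algebras of the members of $\K$ has an undecidable equational theory.
\end{theorem}
\begin{proof}
Use the formulas in parts 1 and 2 of the proof of Theorem~\ref{thm:main}.
For the last statement, combine part 1 of that proof with Proposition~\ref{prop:equation}.
\end{proof}

\begin{corollary}
Take \DAL, or any of the variants in~\cite{ACCF} with intuitionistic formulas, intuitionistic actions, or both.
Add composition, with axioms for associativity and for distribution over $\sqcup$ and $\ac0$.
Every extension of this system whose Horn theorems are valid on some deep class is undecidable.
\end{corollary}
\begin{proof}
If an iteration-free Horn formula is valid in all sequential algebras, its conclusion has an equational derivation from its hypotheses, with the action symbols treated as constants.
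Reflexivity, replacement of equals and intuitionistic propositional logic suffice to reproduce this derivation.
Now apply Theorem~\ref{thm:abstract}(1).
\end{proof}

\subsection{Laws on Outcomes}

Bounded depth is a severe restriction, as a count shows.

\begin{corollary}
Suppose that $\Log(\K)$ is recursively enumerable, or that its iteration-free fragment is decidable.
Then there is $d$ such that, in every member of $\K$, any $k$ outcomes generate at most $(k+1)^d$ outcomes.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} the depth is at most some $d$.
There are at most $(k+1)^d$ products of at most $d$ factors chosen from $k$ elements.
\end{proof}

Thus neither property holds for a class that contains an infinite finitely generated semigroup.
Neither holds for a class of arbitrarily large finite semigroups with a bounded number of generators.
For varieties we can say exactly which laws allow an axiomatization.

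\begin{corollary}\label{cor:varieties}
Let $\mathbb V$ be a finitely based variety of semigroups, viewed as a class of frames by adjoining zeros.
If $\mathbb V$ satisfies an identity
\[
x_1\cdots x_k\,y\,z_1\cdots z_l=x_1\cdots x_k\,y'\,z_1\cdots z_l\qquad(k,l\ge0)
\]
in distinct variables, then $\Log(\mathbb V)$ is recursively enumerable.
Otherwise it is $\Pi^1_1$-complete.
The logic of every nontrivial finitely based variety of monoids is $\Pi^1_1$-complete.
\end{corollary}
\begin{proof}
The identity bounds the depth by $k+l+1$.
Conversely, suppose the depth is at most $d$.
In the free member of $\mathbb V$ on $d+1$ generators, the product of the generators equals a product that omits one of them.
So a product of $d+1$ factors does not depend on the factor in that position, which is an identity of the stated form.
For monoids the same argument applies, and substituting the unit for all $x_i$ and $z_j$ gives $y=y'$.
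Now apply Theorem~\ref{thm:dichotomy}.
\end{proof}

In the axiomatizable cases, the outcome of a long course of action depends only on a bounded number of its first and last steps.
This resembles Broersen's goal norms~\cite{Broersen}.
A variety whose outcomes can record what happened in the middle of every long course of action, as process norms require, has no complete axiom system.

\section{Final Remarks}\label{sec:final}

Under Segerberg's reading of actions as arbitrary sets of outcomes, no choice of an associative partial product reconciles unbounded iteration with a complete effective axiom system.
Any choice with unbounded iteration also makes composition alone undecidable.
The bound in Theorem~\ref{thm:main}(2) cannot be raised for arbitrary classes, since the logic of all finite frames is $\Pi^0_1$.

The hypotheses indicate where positive results may still be found.
First, it matters that all sets of outcomes are actions.
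The initial segments of $\mathbb N$, with elementwise addition as product, form a complete sequential algebra whose lattice is a Heyting algebra.
Iteration is unbounded there, yet the algebra is interpretable in Presburger arithmetic, so its first-order theory is decidable.
The Heyting algebras of actions introduced in~\cite{ACCF} can therefore escape the theorem, although by Theorem~\ref{thm:abstract} they must exclude the powerset algebras of every deep class to do so.
Logics whose basic actions are confined to single steps also fall outside our results.

Second, our formulas use parallel composition.
We do not know whether Theorem~\ref{thm:main} holds for every deep class when only the Kleene operations, equality, $\perm$ and $\forb$ are available.
Third, we have shown that bounded depth is necessary for decidability, but have not determined which classes of bounded depth have a decidable logic.
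The varieties in Corollary~\ref{cor:varieties} are a natural first case.

\begin{thebibliography}{99}

\bibitem{ABK} S.~Almagor, U.~Boker, O.~Kupferman. What's decidable about weighted automata? In \emph{ATVA 2011}, LNCS 6996, 482--491.

\bibitem{AH} R.~Alur, T.~A.~Henzinger. A really temporal logic. \emph{J.\ ACM} 41 (1994), 181--204.

\bibitem{AGN} H.~Andr\'eka, S.~Givant, I.~N\'emeti. \emph{Decision Problems for Equational Theories of Relation Algebras}. Memoirs of the AMS 604, 1997.

\bibitem{ACCF} C.~Areces, V.~Cassano, P.~Castro, R.~Fervari. Deontic action logics: a modular algebraic perspective. arXiv:2502.13756, 2025.

\bibitem{Broersen} J.~Broersen. \emph{Modal Action Logics for Reasoning about Reactive Systems}. PhD thesis, Vrije Universiteit Amsterdam, 2003.

\bibitem{BK} J.~Brotherston, M.~Kanovich. Undecidability of propositional separation logic and its neighbours. \emph{J.\ ACM} 61(2), 2014.

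\bibitem{GJKR} N.~Galatos, P.~Jipsen, S.~B.~Knudstorp, R.~Ramanayake. The logic of bunched implications is undecidable. arXiv:2603.01595, 2026.

\bibitem{HKK} C.~Hampson, S.~Kikot, A.~Kurucz. The decision problem of modal product logics with a diagonal, and faulty counter machines. \emph{Studia Logica} 104 (2016), 455--486.

\bibitem{HK} C.~Hardin, D.~Kozen. On the complexity of the Horn theory of REL. Technical report, Cornell University, 2003.

\bibitem{JL} P.~Jipsen, T.~Litak. An algebraic glimpse at bunched implications and separation logic. arXiv:1709.07063, 2017.

\bibitem{Knudstorp} S.~B.~Knudstorp. Diamonds and dominoes: impossibility results for associative modal logics. arXiv:2506.16366, 2025.

\bibitem{Kozen} D.~Kozen. On the complexity of reasoning in Kleene algebra. \emph{Information and Computation} 179 (2002), 152--162.

\bibitem{Krob} D.~Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. \emph{Int.\ J.\ Algebra Comput.} 4 (1994), 405--425.

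\bibitem{KNSS} \'A.~Kurucz, I.~N\'emeti, I.~Sain, A.~Simon. Decidable and undecidable logics with a binary modality. \emph{J.\ Logic, Language and Information} 4 (1995), 191--206.

\bibitem{Meyden} R.~van der Meyden. The dynamic logic of permission. \emph{J.\ Logic and Computation} 6 (1996), 465--479.

\bibitem{Meyer} J.-J.~Ch.~Meyer. A different approach to deontic logic: deontic logic viewed as a variant of dynamic logic. \emph{Notre Dame J.\ Formal Logic} 29 (1988), 109--136.

\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{PS} C.~Prisacariu, G.~Schneider. A dynamic deontic logic for complex contracts. \emph{J.\ Logic and Algebraic Programming} 81 (2012), 458--490.

\bibitem{Segerberg} K.~Segerberg. A deontic logic of action. \emph{Studia Logica} 41 (1982), 269--282.

\end{thebibliography}

\end{document}
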